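# A $(\ln\Delta+O(\log\log\Delta))$-Approximation for Coded Cooperative Data Exchange on Directed Topologies over Non-Binary Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coded cooperative data exchange problem, each client of a broadcast network starts with a subset of $k$ indivisible packets over $\mathbb F_q$. In every round one client broadcasts one, possibly encoded, packet. All clients must recover all packets in as few rounds as possible. For undirected networks with $n$ clients, Gonen and Langberg proved $\Omega(\log n)$ hardness of approximation and gave an $O(k\log n)$ approximation. They also raised the directed case.

We remove the dependence on $k$, and do so for directed networks. For every solvable instance with maximum out-degree $\Delta$ and every $q\ge3$, an efficient randomized algorithm finds a linear scheme whose expected length is at most $\ln\Delta+O(\log\log\Delta)$ times the cut-set bound. The leading constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $q=2$ we obtain the leading constant $4/3$. If every client that misses a packet misses at least $\ln\Delta$ packets, the ratio drops to $O(\log\log\Delta)$ over every field.

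## I. Introduction

We study cooperative data exchange over links that need not be symmetric. An instance consists of a directed graph $G=(V,E)$ on $n$ clients, a set $X$ of $k$ packets, and a subset $X_v\subseteq X$ for each client $v$. A broadcast by $v$ carries one packet-sized symbol to all out-neighbors of $v$. We seek a shortest sequence of broadcasts after which every client can decode $X$.

El Rouayheb et al. [1] introduced the problem for the complete graph. There it can be solved efficiently over large fields [2], [3]. Courtade and Wesel [3] studied multihop networks. They showed that the cut-set bound is approached when packets are split into arbitrarily many chunks. They also observed that for indivisible packets the cut conditions do not characterize the valid schedules. A client can only send what it has already learned, so the order of the broadcasts matters.

The work closest to ours is that of Gonen and Langberg [4], who related the indivisible problem on undirected graphs to dominating sets. They proved that approximating it within $c\log n$ is NP-hard for some $c>0$, and gave an $O(k\log n)$ approximation. They reduced or removed the factor $k$ in special cases, including disjoint sets $X_v$ and regular graphs. Directed graphs were left for future work and are considered in the journal version [5].

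The schemes of [4], and to our knowledge those of [5], are uncoded. Such schemes cannot approximate well in general. On a complete graph where each client misses a different single packet, two coded broadcasts suffice, while $n$ uncoded ones are needed. We know of no earlier polylogarithmic approximation for directed graphs with arbitrary side information.

### A. Our contribution

Let $NC$ be the optimal number of rounds and $\Delta$ the maximum out-degree. Section II defines two linear programming bounds $MC\le CS\le NC$. The *cut-set bound* $CS$ requires every set of clients to hear as many symbols as it jointly misses. The *multicover bound* $MC$ requires this only of single clients.

For every solvable instance over $\mathbb F_q$ with $q\geq 3$, we efficiently construct a scheme of expected length at most
$$CS+\big(\ln\Delta+O(\log\log\Delta)\big)\,MC$$
(Theorem 2). The scheme is always correct, and only its length is random. For $q=2$ the term $\ln\Delta$ becomes $\frac43\ln\Delta$. Undirected graphs are a special case, so this also closes the gap of $k$ in [4].

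Now suppose that every client misses either no packets or at least $d$ packets. Then, for every $q$, the term $\ln \Delta$ can be replaced by $\frac q{q-1}\cdot\frac{\ln\Delta}{d}$ (Theorem 3). For $d\ge\ln\Delta$ the ratio is $O(\log\log\Delta)$. This includes broadcasting $k\ge \ln n$ packets from a single source.

A reduction from set cover shows that, for each fixed $d$, the leading term cannot be pushed below $(\ln\Delta)/d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1).

The main step is a preprocessing procedure of expected length $CS+O(\log\log\Delta)\,MC$. After it, *any* client can be handed *any* linear combination of the packets in $O(\log\log\Delta)$ expected rounds, whatever the diameter of $G$. The multihop problem then behaves like a single-hop covering problem.

Section II gives the model. Section III proves the hardness result, and Section IV presents the algorithm and its analysis. Section V lists open questions.

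We briefly compare our results with related ones. For $k=1$, the ratio $\ln\Delta+O(1)$ is known for undirected graphs [6], and $O(\log n)$ for directed graphs [7]. Rooted $k$-connectivity in quasi-bipartite digraphs has an $O(\log n\log k)$ approximation [8], [9]. That problem asks for edges satisfying cut conditions and involves no ordering in time.

Several of our tools are borrowed:

- As in [8], [9], we reduce the largest deficiency one unit at a time.
- Our clusters adapt the contraction algorithm of Edmonds [10] and its dual solution.
- Our random heights are those of priority sampling [11].
- The last stage combines random linear coding [12] with a random-order argument similar to one used in target set selection [13].

## II. Model Definition and Preliminaries

### A. Data exchange on directed graphs

Let $G=(V,E)$ be a directed graph without loops. The packets $x_1,\dots,x_k$ are elements of $\mathbb F_q$. A *scheme* specifies, for each round, a client and a function of that client's initial packets and previously received symbols. The value of the function, an element of $\mathbb F_q$, reaches all out-neighbors of the client. At the end every client must decode $X$, for all packet values. The minimum length of a scheme, linear or not, is $NC$.

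For nonempty $S\subseteq V$ define
$$\partial S=\{u\notin S:\ (u,v)\in E\text{ for some }v\in S\},\qquad f(S)=k-\Big|\bigcup_{v\in S}X_v\Big|.$$
For $S=\{v\}$ we write $\partial v$ and $f_v$. We assume that some $f_v$ is positive and that the instance is *solvable*, meaning that a scheme exists. In particular, $f(S)>0$ implies $\partial S\ne\emptyset$.

We identify $g\in\mathbb F_q^k$ with the combination $\sum_i g_ix_i$. A client *holds* $g$ if it can compute this combination. Initially $v$ holds the coordinate subspace $U_v$ given by $X_v$, which has codimension $f_v$. Sending a vector along a directed path takes one round per arc.

An algorithm is *efficient* if its expected running time is polynomial in $n$, $k$ and $\log q$. It has *ratio* $\alpha$ if it always outputs a valid scheme and the expected length is at most $\alpha\cdot NC$. Throughout,
$$\Lambda=\max\{3,\lceil\ln\Delta\rceil\},\qquad R=1+\lceil2\log_2\Lambda\rceil,$$
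and $O(\log\log\Delta)$ stands for $O(\log\Lambda)$.

### B. Two fractional lower bounds

For $c\in\mathbb R_{\ge0}^V$ write $c(S)=\sum_{u\in S}c_u$. Define
$$CS=\min\{c(V):\ c(\partial S)\ge f(S)\text{ for all nonempty }S\subseteq V\},$$
$$MC=\min\{c(V):\ c(\partial v)\ge f_v\text{ for all }v\in V\}.$$
The first program is the cut-set bound of [3]. The second is the augmented fractional self dominating set program of [4], directed and without upper bounds on the variables. Our algorithm solves only the second.

**Lemma 1.** *We have $1\le MC\le CS\le NC$ and $\sum_v f_v\le\Delta\cdot MC$.*

**Proof.** The first two inequalities follow from the definitions. Consider a scheme in which each $u$ broadcasts $c_u$ times. Fix a set $S$ and the values of the packets initially held in $S$. By induction on the rounds, everything seen by members of $S$ is determined by the $c(\partial S)$ symbols sent from $\partial S$. These symbols must distinguish $q^{f(S)}$ possibilities, so $c(\partial S)\ge f(S)$. Hence $CS\le NC$.

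For the last claim, sum the constraints defining $MC$. Each variable appears at most $\Delta$ times. ∎

In directed graphs, domination alone can say very little about $NC$. Take a path $v_1\to\dots\to v_n$, add arcs from $v_n$ to all other clients, and place a single packet at $v_1$. Then $MC\le2$, whereas the suffixes of the path give $CS\ge n-1$. Thus $CS$ cannot be dropped from our upper bound.

## III. Intractability Results

Dinur and Steurer [14] proved that, for every $\varepsilon>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\varepsilon)\ln N$. We combine this with the bipartite reduction of [3].

**Theorem 1.** *Fix a field, an integer $d\ge1$, and constants $\varepsilon\in(0,1)$ and $C$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has ratio $(1-\varepsilon)(\ln\Delta)/d+C$ on directed instances in which every $f_v$ is $0$ or $d$.*

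**Proof.** Take a set cover instance with $N$ elements and optimum $OPT$, and let $k=d$. For each set create a client holding all packets. For each element create a client holding none. Direct an arc from each set to each of its elements.

Then $\Delta\le N$ and $NC\le d\cdot OPT$. In any scheme, the sets that broadcast form a cover. The assumed algorithm therefore yields a cover of expected size at most $((1-\varepsilon)\ln N+Cd)\,OPT$. For large $N$, Markov's inequality and repetition give a cover of size at most $(1-\varepsilon/3)\ln N\cdot OPT$ with high probability. Instances with bounded $N$ can be solved exactly. By [14], $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## IV. Approximation Algorithm

### A. The algorithm

Fix an optimal solution $c$ of the program defining $MC$. The algorithm has four steps.

1. Use $c$ to sample a spanning forest of $G$, directed away from its roots. In expectation the roots miss only $O(MC)$ packets in total (Section IV-B).
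2. Bring all packets to all roots, and charge the long paths used to $CS$ (Sections IV-C and IV-D).
3. Store random combinations in the forest, so that every client has a nearby ancestor whose store complements its side information (Section IV-E).
4. Let clients sampled according to $c$ broadcast random combinations (Section IV-F).

### B. A random forest

The forest consists of a set $P$ of roots and a parent $a(v)\in\partial v$ for each $v\notin P$. Each non-root also has an integer *quota* $m(v)$ with $0\le m(v)<k$. For $p\in P$ we set $a(p)=p$ and $m(p)=\infty$. We write $a^t$ for the $t$-th iterate of $a$, and $r(v)$ for the root of the tree containing $v$.

**Lemma 2.** *One can efficiently sample a spanning forest with quotas such that:*

1. *$m(a(v))\ge m(v)$ for all $v$;*
2. *$m(a^{R+i}(v))\ge2^if_v$ for all $v$ and all $i\ge0$;*
3. *$\mathbb E\sum_{p\in P}f_p\le4MC$ and $\mathbb E\sum_{v\notin P}m(v)\le4MC$.*

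**Proof.** Draw independent uniform $\xi_u\in(0,1]$, and give $u$ the *height* $h(u)=c_u/\xi_u$. Let $H(v)=\max_{u\in\partial v}h(u)$, with $H(v)=0$ if $\partial v=\emptyset$. For $t>0$ we have $\Pr[h(u)\ge t]=\min\{1,c_u/t\}$. Therefore
$$\Pr[H(v)<t]\le e^{-c(\partial v)/t}\le e^{-f_v/t}.\tag{1}$$

Declare $v$ a root if at least one of the following holds:
$$\text{(a) } h(v)\ge\Lambda f_v,\qquad\text{(b) } H(v)<2h(v),\qquad\text{(c) } H(v)<f_v/\Lambda.$$
By (a), every client with $f_v=0$ is a root. For a non-root $v$, let $a(v)$ be an in-neighbor of height $H(v)$, and let $m(v)=\lfloor h(v)/\Lambda\rfloor$. Since (a) fails, $m(v)<f_v$. Since (b) and (c) fail,
$$h(a(v))\ge\max\{2h(v),\,f_v/\Lambda\}>h(v).$$
So the parent arcs form a forest, and item 1 holds.

Item 2 is trivial if $w=a^{R+i}(v)$ is a root. Otherwise the last display gives $h(w)\ge2^{R+i-1}f_v/\Lambda\ge2^i\Lambda f_v$, as required.

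For item 3, consider $v$ with $f_v\ge1$. Event (a) has probability at most $c_v/(\Lambda f_v)$. By (1), event (c) has probability at most $e^{-\Lambda}\le1/\Delta$. Event (b) is impossible if $c_v=0$. Otherwise, since $H(v)$ is independent of $\xi_v$, its probability is at most
$$\int_0^1e^{-f_v\xi/(2c_v)}\,d\xi\le\frac{2c_v}{f_v}.$$
By Lemma 1,
$$\mathbb E\sum_{p\in P}f_p\le\sum_v\Big(\frac{c_v}\Lambda+2c_v+\frac{f_v}\Delta\Big)\le4MC.$$

It remains to bound the quotas. A client with $c_v=0$ contributes nothing. For any other client put $b=c_v/\Lambda$. Its expected contribution is at most
$$\sum_{j=1}^{f_v}\Pr[h(v)\ge\Lambda j]=\sum_{j=1}^{f_v}\min\Big\{1,\frac bj\Big\}\le\sum_{j=1}^{f_v}\frac{2b}{b+j}\le\frac{2c_v}\Lambda\ln\Big(1+\frac{\Lambda f_v}{c_v}\Big).$$
Apply Jensen's inequality with weights $c_v/MC$, and then Lemma 1. The sum of the contributions is at most
$$\frac{2MC}\Lambda\ln(1+\Lambda\Delta)\le4MC,$$
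because $1+\Lambda e^\Lambda\le e^{2\Lambda}$.

Finally, all comparisons above can be made exactly, in expected polynomial time, by revealing the binary digits of the $\xi_u$ as needed. ∎

### C. A packing of cuts

Fix the forest. For $S\subseteq V$ let $T(S)=\{v:r(v)\in S\}$. We maintain a collection of *clusters*, initially the singletons $\{p\}$ for $p\in P$. A current cluster $S$ *feeds* a different current cluster $S'$ if $T(S)\cap\partial S'\ne\emptyset$. Apply the following operations, in any order, until neither is possible.

- **Grow.** If $\emptyset\ne\partial S\subseteq T(S)$, replace $S$ by $S\cup\partial S$.
- **Merge.** If $S_1,\dots,S_t$ form a directed cycle of the feeding relation, replace them by their union.

Every cluster satisfies $S\subseteq T(S)$, and growing adds no roots. At all times the sets $T(S)$ of the current clusters partition $V$. There are at most $2n$ operations.

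Let $\mathcal L$ be the family of all clusters that ever appear. Let $\mathcal G\subseteq\mathcal L$ consist of those to which Grow was applied. These families are computed once and are used for all $k$ packets.

**Lemma 3.**

1. *$\sum_{S\in\mathcal G}f(S)\le CS$.*
2. *Let $W\subseteq V$ be nonempty, with $r(W)\subseteq W$ and $f(W)>0$. Then some $S\in\mathcal L$ satisfies $S\subseteq W$ and $\partial S\not\subseteq W$.*

**Proof.** Suppose $u\in\partial S$ with $S\in\mathcal G$. Then $S$ contains $r(u)$. After $S$ grows, $u$ always belongs to the current cluster containing $r(u)$. So $u$ is not in the boundary of any cluster grown later. The sets $\partial S$ for $S\in\mathcal G$ are thus disjoint. If $c^*$ attains $CS$, then
$$\sum_{S\in\mathcal G}f(S)\le\sum_{S\in\mathcal G}c^*(\partial S)\le CS.$$

For item 2, suppose that every $S\in\mathcal L$ contained in $W$ has $\partial S\subseteq W$. Then:

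$(*)$ If $S$ feeds $S'$ and $S'\subseteq W$, then $S$ contains a root belonging to $W$.

Indeed, a client $u\in T(S)\cap\partial S'$ lies in $W$, so $r(u)\in S\cap W$.

We claim that every cluster containing a root from $W$ is contained in $W$. This holds for singletons. It is preserved by Grow because of our supposition. It is preserved by Merge, by applying $(*)$ and the induction hypothesis backwards around the cycle.

Now start at a final cluster containing a root from $W$, and follow the feeding relation backwards. All clusters visited lie in $W$. The relation is acyclic at termination, so we reach a cluster $S\subseteq W$ fed by no other. This means $\partial S\subseteq T(S)$. Since $S$ cannot grow, $\partial S=\emptyset$. But $f(S)\ge f(W)>0$, which contradicts solvability. ∎

### D. Informing the roots

**Lemma 4.** *Given a forest from Lemma 2, one can efficiently bring all packets to all roots in an expected number of rounds at most*
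$$CS+(R+2)\sum_{p\in P}f_p+4\sum_{v\notin P}m(v).$$

**Proof.** For each root $p$ we maintain a subspace $L_p$ of vectors that it holds, initially $U_p$. This subspace changes only when we say so. Vectors that $p$ merely overhears or relays are not added.

We run phases $\ell=k,k-1,\dots,1$. At the start of phase $\ell$, each $L_p$ has codimension $\min\{f_p,\ell\}$. A root is *pending* while its codimension equals $\ell$. The phase adds exactly one dimension to each pending root, which maintains the invariant. After phase 1 all roots hold everything.

*Refreshing.* To *refresh* in phase $\ell$, a root $p$ draws independent uniform vectors $g_0,\dots,g_{k-1}\in L_p$. It sends $g_i$ to all non-roots $w$ of its tree with $m(w)\ge2^i\ell$. By Lemma 2(1), these clients form a subtree together with $p$. So one round per recipient and vector suffices.

Every root refreshes at the start of each phase, and again when its subspace changes. Over all phases, the number of rounds charged to a non-root $w$ is at most
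$$2\,\big|\{(i,\ell):i\ge0,\ \ell\ge1,\ 2^i\ell\le m(w)\}\big|\le2\sum_{i\ge0}\frac{m(w)}{2^i}=4m(w).\tag{2}$$

*The main loop.* While there is a pending root $p$, let $K=L_p$ and
$$W(K)=\{v:\ U_v\subseteq K\text{ and }L_{r(v)}=K\}.$$
This set contains $p$ and is closed under $r$. Since $K$ has codimension $\ell$, we also have $f(W(K))\ge\ell$. Lemma 3(2) gives a cluster $S\subseteq W(K)$ and a client $u\in\partial S\setminus W(K)$. We execute $\mathrm{Enter}(S,u)$, defined next, which adds one vector outside $K$ to the subspace of each root in $S$.

The subspace $K$ stays fixed during this call, while $W(K)$ always refers to the current subspaces $L_p$. All ties are broken by a fixed order on clients and clusters.

*Procedure* $\mathrm{Enter}(S,u)$, where $u\in\partial S\setminus W(K)$. We first make sure that $u$ holds a vector outside $K$. If $U_u\not\subseteq K$, it already does. Otherwise $f_u\ge\ell$ and $L_{r(u)}\ne K$. As $L_{r(u)}$ has codimension at most $\ell$, it is not contained in $K$.

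In this case let $i$ be the least index with $g_i\notin K$ in the latest refresh of $r(u)$. Put $i=k$ if there is none. By Lemma 2(2), the ancestor $a^{R+i}(u)$ has quota at least $2^i\ell$. If $i<k$, it therefore holds $g_i$. If $i=k$, its quota exceeds $k$, so it is the root itself. Either way it holds a vector outside $K$, which we send to $u$ in at most $R+i$ rounds.

Now $u$ sends its vector to an out-neighbor $z\in S$, and we execute $\mathrm{Serve}(S,z)$.

*Procedure* $\mathrm{Serve}(S,z)$, where $z\in S$ holds a vector outside $K$ and all roots of $S$ have subspace $K$. We follow the way $S$ was formed.

- If $S$ is an initial singleton, then $z$ is a root. Add the vector to $L_z$ and refresh $z$.
- Suppose $S=S'\cup\partial S'$ arose by Grow. If $z\in S'$, put $z'=z$. Otherwise $z$ sends the vector to an out-neighbor $z'\in S'$, and we charge this round to $S'\in\mathcal G$. Execute $\mathrm{Serve}(S',z')$.
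- Suppose $S=S_1\cup\dots\cup S_t$ arose by Merge. Number the cycle so that $z\in S_1$ and $S_j$ feeds $S_{j+1}$. Execute $\mathrm{Serve}(S_1,z)$. Then, for $j=1,\dots,t-1$, take $u_j\in T(S_j)\cap\partial S_{j+1}$ and execute $\mathrm{Enter}(S_{j+1},u_j)$. This call is legal: the root $r(u_j)\in S_j$ has already gained a dimension, so $u_j\notin W(K)$.

*Counting rounds.* By induction on the formation of $S$, the call $\mathrm{Enter}(S,u)$ adds exactly one dimension at each root of $S$. It involves exactly $|S\cap P|$ calls to Enter, including itself. It charges only members of $\mathcal G$ contained in $S$, each at most once.

The clusters chosen by the main loop within one phase share no root, so they are disjoint. Every set $S'$ charged in phase $\ell$ lies in one of them, and hence has $f(S')\ge\ell$. Over all phases, $S'$ is therefore charged at most $f(S')$ times. By Lemma 3(1), these charges total at most $CS$.

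A root $p$ is pending in exactly $f_p$ phases. So there are $\sum_{p\in P}f_p$ calls to Enter in all.

To bound the cost of one call, condition on the subspaces at the start of its phase. Each set $W(K)$ depends only on these subspaces and on which roots have been served. So the whole sequence of calls in the phase, with their values of $K$, is now determined. It does not depend on the vectors drawn during the phase.

When Enter uses a refresh, that refresh was drawn from a subspace not contained in $K$. Given the history before the refresh, its vectors lie in $K$ independently, each with probability at most $1/q\le1/2$. Thus $\Pr[i\ge j]\le2^{-j}$ and $\mathbb E[i]\le1$. Apart from its call to Serve, Enter therefore uses at most $R+2$ expected rounds. Adding (2) completes the proof. ∎

### E. Delivering arbitrary combinations

The forest may be deep, so we cannot afford to fetch every combination from a root. The quotas provide closer sources.

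**Lemma 5.** *Suppose all roots hold all packets. After $\sum_{v\notin P}m(v)$ further rounds, each client $v$ has an associated random number $t_v$, with $\mathbb E[t_v]\le R+2$, such that any vector can be delivered to $v$ in at most $t_v$ rounds. Deliveries may be repeated any number of times.*

**Proof.** Each root draws $k$ independent uniform vectors from $\mathbb F_q^k$. Each non-root $w$ in its tree receives the first $m(w)$ of them from its parent. This is possible by Lemma 2(1). Let $B_w$ be the span of these vectors, and put $B_p=\mathbb F_q^k$ for roots.

Let $t_v$ be the least $t$ with $B_{a^t(v)}+U_v=\mathbb F_q^k$. To deliver $g$, write $g=g'+g''$ with $g'\in B_{a^{t_v}(v)}$ and $g''\in U_v$. Send $g'$ down the tree to $v$, which adds $g''$.

If $f_v=0$, then $t_v=0$. Otherwise, by Lemma 2(2), the client $a^{R+i}(v)$ is a root or stores at least $2^if_v$ uniform vectors. These fail to span $\mathbb F_q^k/U_v$ only if some nonzero linear functional on this quotient vanishes on all of them. Hence
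$$\Pr[t_v>R+i]\le q^{f_v}q^{-2^if_v}\le2^{-(2^i-1)}\le2^{-i}.$$
Summing over $i\ge0$ gives $\mathbb E[t_v]\le R+2$. ∎

### F. Informing all clients

Using Lemma 5 before every broadcast would multiply the leading term by $R$. We avoid this by showing that most broadcasts are made by clients that have already decoded.

Let $\nu$ be an efficiently samplable distribution on $\mathbb F_q^k$, and let $\gamma\ge1/2$. We call $\nu$ *$\gamma$-good* if for each $v$ with $f_v\ge1$ there is a number $\theta_v\in[1/3,1]$ such that
$$\theta_vf_v\ge\gamma\qquad\text{and}\qquad\Pr_{g\sim\nu}[g\notin K]\ge\theta_v\ \text{ whenever } U_v\subseteq K\subsetneq\mathbb F_q^k\text{ is a subspace}.$$

**Lemma 6.** *Given a $\gamma$-good distribution, one can efficiently construct a valid linear scheme of expected length at most*
$$CS+\big(\Lambda/\gamma+15\ln\Lambda+8R+37\big)MC.$$

**Proof.** Apply Lemmas 2, 4 and 5. This takes at most $CS+(4(R+2)+20)MC$ expected rounds.

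Put $\rho=\Lambda/\gamma+15\ln\Lambda$ and perform $s=\lceil\rho\,MC\rceil$ *steps*. In each step choose a client $u$ with probability $c_u/MC$, draw $g\sim\nu$ independently, and let $u$ broadcast $g$.

Call $v$ *complete* once $U_v$ and the step vectors broadcast by its in-neighbors span $\mathbb F_q^k$. A complete client can compute $g$ itself. If the chosen client is incomplete, we first deliver $g$ to it by Lemma 5. After the last step, each client $v$ lacks some number $e_v$ of dimensions. We supply these by $e_v$ further deliveries. The scheme is thus always valid.

*Deliveries during the steps.* While $v$ is incomplete, each step enlarges its span with conditional probability at least
$$\theta_v\,\frac{c(\partial v)}{MC}\ \ge\ \pi_v:=\frac{\theta_vf_v}{MC}.$$
The span can grow only $f_v$ times. So the expected number of steps that begin with $v$ incomplete is at most $f_v/\pi_v\le3MC$. In each such step $v$ is chosen with probability $c_v/MC$. It therefore needs at most $3c_v$ deliveries in expectation, and the sum over all clients is at most $3MC$.

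*Deliveries at the end.* Let $f_v\geq1$. The variable $e_v$ is stochastically dominated by $\max\{f_v-Y,0\}$, where $Y$ is binomial with parameters $s$ and $\pi_v$. Put $z=\theta_v\rho\ge1$. Then $\max\{f_v-Y,0\}\le f_vz^{f_v-Y}$. Since $s\pi_v\ge zf_v$,
$$\mathbb E[z^{-Y}]\le e^{-s\pi_v(1-1/z)}\le e^{-f_v(z-1)}.$$
Hence
$$\mathbb E[e_v]\le f_v\,e^{-f_v(z-1-\ln z)}.$$
From $z\le\rho\le8\Lambda$ and $\Lambda\ge3$ we get $1+\ln z\le5\ln\Lambda$. From $\theta_vf_v\ge\gamma$ and $\theta_v\ge1/3$ we get $z\ge\Lambda/f_v+5\ln\Lambda$. Together these give $\mathbb E[e_v]\le f_ve^{-\Lambda}\le f_v/\Delta$. By Lemma 1, $\sum_v\mathbb E[e_v]\le MC$.

*Total length.* There are at most $4MC$ deliveries in expectation. The number made to $v$ depends only on the random choices in the steps, so it is independent of $t_v$. The deliveries thus take at most $4(R+2)MC$ expected rounds. The steps themselves take $s\le(\rho+1)MC$ rounds. Adding the preprocessing gives the claim. Since $MC\le nk$, the number of steps is polynomial. ∎

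We can now prove the main result.

**Theorem 2.** *For every solvable instance on a directed graph over $\mathbb F_q$ with $q\ge3$, an efficient randomized algorithm outputs a valid linear scheme of expected length at most*
$$CS+\big(\ln\Delta+O(\log\log\Delta)\big)MC.$$
*In particular, it has ratio $\ln\Delta+O(\log\log\Delta)$. For $q=2$ the same holds with leading term $\frac43\ln\Delta$. The hidden constants are absolute.*

**Proof.** By Lemmas 1 and 6, it suffices to give a $1$-good distribution for $q\ge3$ and a $\frac34$-good one for $q=2$. A proper subspace containing $U_v$ lies in the kernel of a nonzero functional $\varphi$ supported on the $f_v$ coordinates that $v$ misses. So it is enough to bound $\Pr[\varphi(g)\ne0]$ from below.

For $q\ge3$, choose the coordinates of $g$ independently and uniformly from $\mathbb F_q\setminus\{0\}$. If $f_v=1$, then $\varphi(g)$ is never zero, and we take $\theta_v=1$. If $f_v\ge2$, condition on all coordinates but one in the support of $\varphi$. At most one of the $q-1\geq 2$ values of that coordinate makes $\varphi(g)=0$, and we take $\theta_v=1/2$. In both cases $\theta_vf_v\ge1$.

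For $q=2$, let each coordinate independently equal $1$ with probability $3/4$. A sum of $j\ge1$ coordinates is nonzero with probability $(1-(-1/2)^j)/2$. This equals $3/4$ for $j=1$ and is always at least $3/8$. Take $\theta_v=3/4$ if $f_v=1$, and $\theta_v=3/8$ otherwise. Then $\theta_vf_v\ge3/4$. ∎

### G. Clients that miss many packets

**Theorem 3.** *Consider a solvable instance on a directed graph over any $\mathbb F_q$, in which every $f_v$ is $0$ or at least $d\geq1$. An efficient randomized algorithm outputs a valid linear scheme of expected length at most*
$$CS+\Big(\frac q{q-1}\cdot\frac{\ln\Delta}d+O(\log\log\Delta)\Big)MC.$$
*For $d\ge\ln\Delta$ it has ratio $O(\log\log\Delta)$.*

**Proof.** A uniform vector avoids any proper subspace with probability at least $1-1/q$. So the uniform distribution is $\gamma$-good with $\gamma=(1-1/q)d$. Apply Lemmas 1 and 6. ∎

For fixed $d$, the leading term matches Theorem 1 up to the factor $q/(q-1)$.

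Both theorems compare against $CS$, so they also limit the benefit of splitting packets. Splitting each packet into $t$ chunks multiplies $f$, and hence $CS$, by $t$. By Lemma 1, any scheme on chunks therefore sends at least $CS$ packets' worth of data. Splitting and nonlinear coding together can thus improve on scalar linear schemes by at most the ratios in Theorems 2 and 3.

## V. Concluding Remarks

For $q\ge3$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best efficient approximation ratio for data exchange on directed graphs is $(1+o(1))\ln\Delta$. The upper bound holds for any number of packets and any solvable placement.

Three questions remain open. Over $\mathbb F_2$, the best leading constant lies between $1$ and $4/3$, and we do not know its value. When every client that misses a packet misses at least $\ln\Delta$ packets, a constant ratio may be possible. Finally, our analysis charges every broadcast equally, and directed networks with arbitrary broadcast costs appear to need further ideas.
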